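# Log-Density: Reinforcement Learning Is Instance-Optimal up to a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

Abel et al. (2021) proposed measuring the hardness of an MDP by the fraction of its policies that are bad. We determine what this fraction says about learning. Suppose an $e^{-k}$ fraction of the policies are good. On every finite MDP, a learner that does not know what its actions do needs about $k$ steps, and about $k$ steps suffice if it knows everything else. Our main result removes this knowledge: a single learner needs about $wk$ steps, where $w$ is a covering number that lower-bounds the cost of verifying optimality. The bounds hold up to factors polynomial in the horizon, the number of actions and the inverse accuracy, and they do not depend on the number of states.

As a consequence, on every MDP whose mean rewards are at most half the maximum, this learner finds a near-optimal policy within the square of the number of steps used by the best PAC algorithm tailored to that MDP up to action labels. We prove that the exponent two cannot be improved.

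## 1. Introduction

Worst-case bounds for reinforcement learning (RL) grow with the number of states. They cannot distinguish a large Markov Decision Process (MDP) in which ten decisions matter from one in which every decision matters. A theory of hardness should assign a number to each individual MDP, prove that this much experience is necessary, and supply one learner that needs little more.

Abel et al. (2021) suggested a candidate, the *bad-policy density* (BPD). It is the fraction of deterministic stationary policies whose value is at most a threshold. Its complement is the good-policy density (GPD). Their PolicySampling algorithm draws policies until it meets a good one, which takes $1/\mathrm{GPD}$ draws on average. This number can be exponential even in easy problems, and they prove no sample-complexity lower bound. Whether the density really measures hardness was therefore left open.

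We show that its *logarithm* does.

1. The log-density counts the decisions that must be made correctly (Theorem 1).
2. On every MDP, it is the sample complexity of learning when only the action labels are unknown (Theorem 2).
3. When nothing is known, learning costs at most the log-density times a verification number (Theorem 3).
4. Every PAC algorithm pays for each of these two quantities. One learner is therefore quadratically competitive with all PAC algorithms at once, and no smaller exponent is possible (Theorems 4 and 5).

**Previous Hardness Results.** Abel et al. survey the classical measures, including the diameter, action gaps and the environmental norm. Later instance-dependent PAC bounds use gaps and visitation probabilities (Wagenmaker et al., 2022; Al-Marjani et al., 2023; Narang et al., 2024). They are sharper than ours at high accuracy, but they contain terms polynomial in the number of states. Tirinzoni et al. (2022) nearly attain instance optimality for deterministic transitions. Comparing over relabelings of an instance, and separating finding from certifying, are ideas from bandits (Simchowitz et al., 2017; Katz-Samuels & Jamieson, 2020).

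The closest general theory is that of Chen et al. (2024); see also Hanneke & Wang (2025). They lower-bound the minimax complexity of a model class by the logarithm of an inverse density, and the lower bound in Theorem 2 is an instance of that idea. Their upper bound multiplies this logarithm by a decision-estimation term for the convex hull of the class. For MDPs, that term can be exponentially large (Foster et al., 2022). Our product bound concerns one MDP and involves no convex hull. Its form recalls the teaching-dimension bound of Hegedűs (1995).

The closest algorithm is POPLER (Jia et al., 2023), from which we borrow the idea of evaluating a policy through its excursions between a few distinguished states. Combined with Theorem 1, their approach would give a bound for layered MDPs that is polynomial in the log-density, the coverability of Xie et al. (2023), and the logarithm of the number of states. We obtain linear dependence, remove the number of states, and replace coverability by a quantity that is necessary instance by instance. For general policy classes, coverability and log-cardinality do not suffice (Krishnamurthy et al., 2025). A recent characterization of online policy learning (arXiv:2612.24588) is worst-case over MDPs. Our optimism over values with small Bellman residuals follows Jiang et al. (2017) and Jin et al. (2021).

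## 2. Log-Density and Verification Number

Let $M$ be a finite MDP with states $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, start state $s_0$, discount $\gamma<1$, and possibly random rewards in $[0,1]$. Write $V^\pi$ for the start-state value of $\pi$ and $V^*$ for the optimum. Policies are deterministic and stationary unless stated otherwise. Throughout, $\varepsilon\in(0,1]$ and

$$H=\frac1{1-\gamma},\qquad L=\lceil H\ln(2H/\varepsilon)\rceil,\qquad\text{so that}\quad \gamma^LH\le\varepsilon/2 .$$

A learner knows $\mathcal S,\mathcal A,\gamma$ and $s_0$. In one *step* it plays an action in its current state and observes the reward and next state. It may restart from $s_0$ at any time and has no other access to $M$. The notation $\tilde O$ hides polylogarithmic factors in $H,A,1/\varepsilon,1/\delta$ and the displayed quantities, but never in $|\mathcal S|$.

**Definition 1.** Let $\mathrm{GPD}_\tau(M)=1-\mathrm{BPD}_\tau(M)$ be the fraction of policies with $V^\pi>\tau$. For $\tau<V^*$, the **log-density** is
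$$k_\tau=\ln\big(1/\mathrm{GPD}_\tau(M)\big).$$

The second quantity counts the places where something better could be hiding. We assume that $\mathcal S$ contains a spare state that is unreachable in $M$. Adding such a state does not change the density. For $B\subseteq\mathcal S\times\mathcal A$, let $M_B$ agree with $M$ except that playing a pair in $B$ pays $1$ and leads to the spare state, which then pays $1$ forever. Write $V_B^\pi$ for values in $M_B$.

**Definition 2.** A set $B$ is a *threat* if some policy satisfies $V_B^\pi\ge\max\{\tau,V^\pi\}+2\varepsilon$. The **verification number** is the fractional hitting number of the threats,
$$w_{\tau,\varepsilon}=\min\Big\{\sum_{x\in\mathcal S\times\mathcal A}y(x)\ :\ y\ge0,\ \ \sum_{x\in B}y(x)\ge1\text{ for every threat }B\Big\}.$$
If there is no threat, we set $w_{\tau,\varepsilon}=1$.

A *relabeling* of $M$ permutes the action names separately at each state. We say that $M$ has *headroom* if all its mean rewards are at most $1/2$. Let $d^\pi(x)$ be the expected discounted number of plays of the pair $x$, so that $\sum_xd^\pi(x)=H$. The coverability of $M$ is $C=H^{-1}\sum_x\max_\pi d^\pi(x)$.

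**Proposition 1.** *The two quantities satisfy the following.*

(i) *Both are invariant under relabeling.*

(ii) $k_\tau\le|\mathcal S|\ln A$ *and* $w_{\tau,\varepsilon}\le|\mathcal S|A$.

(iii) $w_{\tau,\varepsilon}\le H^2C/\varepsilon$.

**Weaknesses.** Our results have four limitations.

- The main learner is sample-efficient but not computationally efficient.
- It finds a near-optimal policy without certifying that no better one exists.
- The powers of $H$ and $1/\varepsilon$ are not optimized, and the upper and lower bounds use accuracies that differ by constant factors.
- Theorems 3 and 4(ii) assume headroom. Halving the rewards supplies it, so the coverability bound applies to all MDPs. The comparison with PAC algorithms, however, then concerns the halved MDP.

## 3. Analysis: What the Density Measures

We first interpret the log-density, then bound the cost of learning with and without prior knowledge, and finally compare with tailored algorithms. Proofs are in the appendix.

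### 3.1 Log-Density Counts Decisions

A *plan* is a map $\sigma:D\to\mathcal A$ with $s_0\in D\subseteq\mathcal S$. Its size is $|D|$. Its value $V^\sigma$ is the average value of the policies that extend it. For $k\ge1$, put
$$m(k)=L\lceil 2Hk/\varepsilon\rceil .$$

**Theorem 1.** *If $k_\tau\le k$, some plan of size at most $m(k)$ has value at least $\tau-\varepsilon$. Conversely, if a plan of size $m$ has value at least $\tau+\varepsilon$, then $k_\tau\le m\ln A+\ln(2H/\varepsilon)$.*

Thus good policies are dense essentially when a few decisions can be fixed and the rest left to chance.

### 3.2 Learning with a Map

Let $n_\tau(M)$ be the least $n$ for which some learner, on every relabeling of $M$, uses at most $n$ steps and returns a policy of value above $\tau$ with probability at least $1/2$. This learner may be designed with full knowledge of $M$.

**Theorem 2.** *For every finite MDP and every $\tau<V^*$,*
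$$n_\tau(M)\ \ge\ \frac{k_\tau-\ln2}{\ln A},\qquad n_{\tau-5\varepsilon}(M)\ \le\ \tilde O\!\left(\frac{AH^7}{\varepsilon^4}\,(1+k_\tau)\right).$$

### 3.3 Learning without a Map

Our main result concerns a learner that runs indefinitely and maintains a recommended policy.

**Theorem 3.** *There is a learner with parameters $\varepsilon$ and $\delta\in(0,1)$ such that, on every MDP with headroom, the following holds with probability at least $1-\delta$. Simultaneously for all $\tau<V^*$, every recommendation made after*
$$\tilde O\!\left(\frac{H^{10}}{\varepsilon^4}\;w_{\tau,\varepsilon}\,(1+k_\tau)\right)$$
*steps has value at least $\tau-22\varepsilon$.*

The learner is not told $\tau$, $k_\tau$ or $w_{\tau,\varepsilon}$. By Proposition 1, it needs at most $\tilde O\big(C(1+k_\tau)\big)\cdot\mathrm{poly}(H/\varepsilon)$ steps, whereas PolicySampling draws $e^{k_\tau}$ policies.

We describe the learner for a guess $k\ge1$ of the log-density. The proof removes the guess.

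**Candidates.** Let $m=m(k)$ and $b=\lceil(2H/\varepsilon)\ln(2/\delta)\rceil$. Draw *base policies* $\pi_1,\dots,\pi_b$ independently and uniformly. A *candidate* $c=(i,\sigma)$ consists of an index $i$ and a plan $\sigma:D\to\mathcal A$ of size at most $m$. Its policy $\pi^c$ follows $\sigma$ on $D$ and $\pi_i$ elsewhere.

**Probes.** A *probe of type* $(i,s,a)$ is an $L$-step trajectory $x_0,x_1,\dots,x_L$ that starts at $x_0=s$, plays $a$, and then follows $\pi_i$. Given a candidate and $v\in[-H,H]^D$, score a probe by
$$g=\sum_{t<u}\gamma^tr_t+\gamma^uv(x_u),$$
where $u$ is the first time in $\{1,\dots,L\}$ with $x_u\in D$. If there is no such time, set $g=\sum_{t<L}\gamma^tr_t$. In both cases $|g|\le H$.

For $s\in D$, let $n(s)$ be the number of stored probes of type $(i,s,\sigma(s))$. Let $\hat Gv(s)$ be their average score, or zero if there are none. Let $Gv(s)$ be the expected score of such a probe. Write $\|z\|^2=\sum_{s\in D}n(s)z(s)^2$.

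**Rounds.** With $c_0$ a sufficiently large absolute constant, round $j=1,2,\dots$ uses
$$\Lambda=c_0\Big(L\ln A+\ln\frac{jmb}{\varepsilon\delta}\Big),\quad \beta=64H^2m\Lambda,\quad N=\Big\lceil\frac{10\beta L^2}{\varepsilon^2}\Big\rceil,\quad J=\lceil8\Lambda N\rceil .$$

1. **Bound.** For each candidate, let $F(c)=\{v\in[-H,H]^D:\|v-\hat Gv\|\le2\sqrt\beta\}$. Let $\underline V(c)$ and $\overline V(c)$ be the minimum and maximum of $v(s_0)$ over $F(c)$. Set both to $-\infty$ if $F(c)$ is empty.
2. **Recommend** the policy of the candidate with the largest $\underline V$ recorded in any round so far.
3. **Probe.** Choose $c=(i,\sigma)$ maximizing $\overline V$, and run $J$ *trials*. In each, draw $t$ uniformly from $\{0,\dots,L-1\}$ and follow $\pi^c$ from $s_0$ for $t$ steps. If $s_t\in D$, continue with a probe of type $(i,s_t,\sigma(s_t))$ and store it.

Each candidate is optimistic about at most $m$ states. This prevents the learner from chasing a large supply of states that it will never see again.

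### 3.4 Instance Optimality up to a Square

Call a learner *PAC* if, on every MDP with the given $\mathcal S,\mathcal A,\gamma,s_0$ and rewards in $[0,1]$, it stops and returns an $(\varepsilon/2)$-optimal policy with probability at least $3/4$.

Let $n^*(M)$ be the least $n\ge1$ such that some PAC learner, on every relabeling of $M$, stops within $n$ steps with probability at least $3/4$. The learner may again be designed for $M$.

**Theorem 4.** *Let $\tau=V^*-\varepsilon$.*

(i) *For every MDP,*
$$n^*(M)\ge\max\Big\{\frac{k_\tau-\ln 2}{\ln A},\ \ \frac{w_{\tau,\varepsilon}}2-\frac{2H^2}{\varepsilon}\Big\}.$$

(ii) *On every MDP with headroom, with probability at least $1-\delta$, the learner of Theorem 3 recommends only $23\varepsilon$-optimal policies after $\tilde O\big(H^{12}\varepsilon^{-5}\,n^*(M)^2\big)$ steps.*

No learner achieves a smaller exponent.

**Theorem 5.** *For each $n=2^h$ with $h\ge4$, there is a family of two-action MDPs with headroom and $H=h+2$ such that:*

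(i) *every member has $n^*(M)=O(nH^2/\varepsilon)$;*

(ii) *for every learner using at most $n^2/64$ steps, there is a member on which it returns a $\frac1{22}$-optimal policy with probability at most $1/2$.*

## 4. Discussion

**A Small Example.** Consider a chain of $h$ doors with two actions and $H=2h$. At each door, the wrong action leads to a sink. The right action leads to one of $Z$ corridor states chosen uniformly, from which either action leads to the next door. Leaving the last corridor pays $1/2$ and leads to the sink.

For $0\le\tau<V^*$, PolicySampling needs $2^h$ draws on average, while tabular bounds grow with $hZ$. Here $k_\tau=h\ln2$ and $C\le4$. Theorem 3 gives $\mathrm{poly}(h/\varepsilon)$ steps for every $Z$, without the learner being told which states are doors.

**Future Work.** Three questions remain. Is quadratic instance optimality possible in polynomial time? What are the correct powers of $H$ and $1/\varepsilon$? Which priors that correlate actions across states, as function approximation does, admit an analogue of Theorem 3?

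## A. Proofs

We begin with two facts. First, fix $\pi$ and $B$. Let $T_B$ be the first time that $\pi$ plays a pair in $B$, and put
$$\theta=\mathbb E\gamma^{T_B},\qquad Z=\mathbb E\sum_{t<T_B}\gamma^tr_t .$$
Then $V_B^\pi=Z+H\theta$, $V^\pi\ge Z$ and $\theta\le d^\pi(B)$. With headroom, also $V^\pi\le Z+H\theta/2$. Hence
$$V_B^\pi-V^\pi\le H\,d^\pi(B),\qquad\text{and with headroom,}\quad V_B^\pi-V^\pi\ge H\theta/2. \tag{1}$$

Second, let $\pi$ be a uniformly random extension of a plan $\sigma$, and let $p=\Pr(V^\pi>V^\sigma-\varepsilon)$. Values lie in $[0,H]$, so $V^\sigma\le V^\sigma-\varepsilon+p(H+\varepsilon)$. Therefore
$$\Pr(V^\pi>V^\sigma-\varepsilon)\ge\varepsilon/(2H). \tag{2}$$

### Proof of Proposition 1

A relabeling induces value-preserving bijections on policies and on pairs, which gives (i). For (ii), at least one policy is good, and $y\equiv1$ is feasible because threats are nonempty.

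For (iii), each threat has a policy with $d^\pi(B)\ge2\varepsilon/H$, by (1). Hence $y(x)=\frac H{2\varepsilon}\max_\pi d^\pi(x)$ is feasible, with total weight $H^2C/(2\varepsilon)$. The case without threats follows from $C\ge1$. ∎

### Proof of Theorem 1

Let $\lambda=\lceil2Hk/\varepsilon\rceil$, and let $W$ be the best value of a plan of size at most $L\lambda$. We may assume $\tau>\varepsilon/2$, since otherwise the claim is trivial. Put
$$Y(\pi)=H^{-1}\,\mathbb E^\pi\sum_{t<L}\gamma^tr_t,\qquad\text{so that}\quad V^\pi-\varepsilon/2\le HY(\pi)\le V^\pi .$$

Draw one uniformly random policy $\pi$, and run it for $\lambda$ independent $L$-step episodes. Declare each episode a success with probability equal to its discounted return divided by $H$. All episodes succeed with probability $\mathbb E\,Y(\pi)^\lambda$.

Condition on the first $j$ episodes and their success indicators, where $1\le j<\lambda$. The likelihood is the same for all policies that agree with the actions played, and it is zero for all other policies. So $\pi$ is conditionally a uniform extension of a plan of size at most $Lj$. The next episode therefore succeeds with probability at most $W/H$. The same bound holds for the first episode, by conditioning on $\pi(s_0)$.

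It follows that
$$(W/H)^\lambda\ \ge\ \mathbb E\,Y(\pi)^\lambda\ \ge\ e^{-k}\big((\tau-\varepsilon/2)/H\big)^\lambda .$$
Thus $W\ge(\tau-\varepsilon/2)e^{-k/\lambda}\ge\tau-\varepsilon/2-Hk/\lambda\ge\tau-\varepsilon$.

For the converse, a uniform policy extends the given plan with probability $A^{-m}$. Now apply (2). ∎

### Proof of Theorem 2

*Lower bound.* Choose the relabeling uniformly at random. Condition on the learner's randomness, its transcript, and the permutations at the at most $n$ states where it acted. Its output is now fixed, and the remaining permutations are still independent and uniform.

Translated to the labels of $M$, the output therefore equals any given policy with probability at most $A^{n-|\mathcal S|}$. Hence $1/2\le A^n\,\mathrm{GPD}_\tau(M)$.

*Upper bound.* By Theorem 1, fix a plan $\sigma:D\to\mathcal A$ of size at most $m=m(1+k_\tau)$ and value at least $\tau-\varepsilon$. Draw $O(H/\varepsilon)$ uniform base policies. The *target* of a base policy uses the correctly relabeled actions of $\sigma$ on $D$ and the base policy elsewhere. By (2), with probability at least $9/10$ some target has value at least $\tau-2\varepsilon$. We approximate each target as follows.

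For $s\in D$ and a label $a'$, let $\Delta(s,a')$ be the total variation distance between the outcome laws (reward and next state) of $a'$ and of the planned action. Set $\Delta=0$ off $D$.

We estimate $\Delta$ by Scheffé's method. For each action $a$ of $M$, fix an event attaining the distance between $a$ and $\sigma(s)$. Then $\Delta(s,a')$ is the largest difference, over these $A$ known events, between the probability under $a'$ and the known probability under the planned action.

We run $E$ episodes of $L$ steps. By Hoeffding's inequality and a union bound, there is $\iota=O(\ln(mAEL))$ such that, with probability at least $1-1/(EL)$, every estimate based on $n$ plays has error at most
$$\rho(n)=\min\{1,\sqrt{\iota/n}\}.$$
For $n=0$, we use the estimate $0$ and $\rho=1$.

In each episode, use the base policy off $D$. On $D$, use the label minimizing the estimate minus $\rho$, with estimates frozen during the episode. Some label has $\Delta=0$, so the chosen label has $\Delta\le2\rho$.

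For each pair, at most $2L$ plays occur while its frozen count is below $L$. Afterwards, its frozen count is at least half its running count. Summing over plays and using Cauchy–Schwarz, the expected total of $\Delta$ over all steps is
$$O\big(mAL+\sqrt{\iota mAEL}\big).$$

Let $\pi_e$ be the policy of episode $e$, and let $X_e=\mathbb E^{\pi_e}\sum_{t<L}\Delta(s_t,a_t)$. Coupling $\pi_e$ with the target step by step shows that it loses at most $\varepsilon/2+HX_e$ in value. For a suitable $E=\tilde O(mALH^2/\varepsilon^2)$, a uniformly chosen episode has $\mathbb E[HX_e]\le\varepsilon/20$. Its policy is therefore within $\varepsilon$ of the target with probability at least $9/10$.

Finally, estimate the $L$-step values of the resulting $O(H/\varepsilon)$ policies to accuracy $\varepsilon/4$, with total failure probability $1/10$, and return the best. With probability at least $7/10$, its value is at least $\tau-4\varepsilon$. The number of steps is $\tilde O(ELH/\varepsilon)=\tilde O(AH^7(1+k_\tau)/\varepsilon^4)$. ∎

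### Proof of Theorem 3

Fix the guess $k$ and condition on the base policies. By the Markov property, we may generate in advance an independent i.i.d. sequence of probes for each type, and reveal its entries as they are requested.

**Lemma 1 (uniform accuracy).** *At the start of round $j$, with probability at least $1-\delta/(6j^2)$, every candidate and every $v\in[-H,H]^D$ satisfy $\|\hat Gv-Gv\|^2\le\beta$.*

*Proof.* At most $K=jJ$ trials have been run, and each sees at most $2L$ states. Put $\zeta=\delta/(24Lj^2K^2)$.

*Step 1: two lists of states.* Let $\mathcal S_1$ contain the states that some history-dependent policy visits among its first $2L$ states with probability at least $\zeta$. Such a visiting probability is at most $A^{2L}$ times its value under uniformly random actions. Hence $|\mathcal S_1|\le2LA^{2L}/\zeta$.

Given the past, a trial revisits a previously seen state outside $\mathcal S_1$ with probability at most $2LK\zeta$. So, except with probability $2LK^2\zeta=\delta/(12j^2)$,
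$$\text{no state outside }\mathcal S_1\text{ appears in two trials.} \tag{3}$$

Let $\mathcal S_2\supseteq\mathcal S_1$ contain the states visited with probability at least $\zeta$ by a probe of some type $(i,s,a)$ with $s\in\mathcal S_1$. Then $|\mathcal S_2|\le bA(L+1)|\mathcal S_1|/\zeta$. Neither list depends on the collected data.

*Step 2: plans inside $\mathcal S_2$.* Fix a candidate with $D\subseteq\mathcal S_2$, counts $n(s)\in\{0,\dots,K\}$, and $v\in\{-H,H\}^D$. Put $\xi=\hat Gv-Gv$, computed from the first $n(s)$ probes of each sequence.

The variables $Y_s=n(s)\xi(s)^2/(4H^2)$ are independent. Hoeffding's inequality gives $\Pr(Y_s\ge y)\le2e^{-2y}$, and hence $\mathbb Ee^{Y_s}\le3$. Therefore
$$\Pr\big(\|\xi\|^2>12H^2m\Lambda\big)\le3^me^{-3m\Lambda}.$$

The number of such choices is at most $b\big(1+2A|\mathcal S_2|(K+1)\big)^m$. Its logarithm is
$$O\Big(m\big(L\ln A+\ln\tfrac{jmb}{\varepsilon\delta}+\ln\Lambda\big)\Big),$$
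which is at most $m\Lambda$ when $c_0$ is large. So, except with probability $e^{-\Lambda}\le\delta/(12j^2)$, the bound $\|\xi\|^2\le12H^2m\Lambda$ holds for all these choices. Since $\|\xi\|^2$ is convex in $v$, it holds for all $v\in[-H,H]^D$.

*Step 3: arbitrary plans.* Take any candidate and any $v$. Let $\xi^\circ$ be the error obtained after restricting the plan and $v$ to $D\cap\mathcal S_2$.

By (3), a state in $D\setminus\mathcal S_1$ has $n(s)\le1$. These states contribute at most $4H^2m$ to $\|\xi\|^2$.

For $s\in D\cap\mathcal S_1$ with $n(s)\ge1$, let $z(s)$ count its stored probes that visit $D\setminus\mathcal S_2$. By (3), $\sum_sz(s)\le m$. A fresh probe from $s$ visits that set with probability at most $m\zeta$. The restriction changes only the scores of such probes, so
$$|\xi(s)-\xi^\circ(s)|\le2H\big(z(s)/n(s)+m\zeta\big).$$
Using $z(s)\le n(s)$, $\sum_s n(s)\le K$ and $m\le K$, the sum over these states satisfies
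$$\sum_s n(s)\big(\xi(s)-\xi^\circ(s)\big)^2\le8H^2(m+Km^2\zeta^2)\le16H^2m .$$
Altogether, $\|\xi\|^2\le4H^2m+24H^2m\Lambda+32H^2m\le\beta$. ∎

The next two lemmas hold on the event of Lemma 1. The first says that a good candidate with a poor lower bound must have a high upper bound.

**Lemma 2 (reflection).** *Every candidate satisfies*
$$\underline V(c)\le V^{\pi^c}\qquad\text{and}\qquad\overline V(c)\ge\tfrac43\big(V^{\pi^c}-\varepsilon/2\big)-\tfrac13\underline V(c).$$

*Proof.* The map $G$ is a $\gamma$-contraction. Its fixed point $v^c(s)$ is the expected discounted return of $\pi^c$ from $s$, cut off once $L$ consecutive steps pass without a return to $D$. The cutoff occurs at time $L$ or later. Together with headroom, this gives
$$0\le v^c\le H/2,\qquad V^{\pi^c}-\varepsilon/2\le v^c(s_0)\le V^{\pi^c}.$$
By Lemma 1, $\|v^c-\hat Gv^c\|\le\sqrt\beta$. So $v^c\in F(c)$, which proves the first claim.

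Let $v\in F(c)$ attain $\underline V(c)$, and put $v'=\frac43v^c-\frac13v$. Its entries lie in $[-H/3,H]$. Since $\hat G$ is affine,
$$\|v'-\hat Gv'\|\le\tfrac43\sqrt\beta+\tfrac23\sqrt\beta=2\sqrt\beta .$$
Hence $v'\in F(c)$, and $\overline V(c)\ge v'(s_0)$. ∎

For the candidate $c$ chosen in a round, let
$$f(s)=\frac1L\sum_{t<L}\Pr{}^{\pi^c}(s_t=s).$$
This is the probability that a trial produces a probe from $s\in D$. Define the under-sampled set
$$B=\{s\in D:\ n(s)+1\le Nf(s)\},$$
and identify each $s\in B$ with the pair $(s,\sigma(s))$. The learner does not need to know $B$.

**Lemma 3 (uncertainty comes from $B$).** *With $\pi=\pi^c$,*
$$V_B^\pi\ge\overline V(c)-2\varepsilon\qquad\text{and}\qquad V_B^\pi-V^\pi\ge\tfrac14\big(\overline V(c)-\underline V(c)\big)-\varepsilon .$$

*Proof.* Take $v\in F(c)$ and put $e=v-Gv$. By Lemma 1, $\|e\|\le3\sqrt\beta$. Also $|e|\le2H$, so
$$\sum_{s\in D}(n(s)+1)e(s)^2\le9\beta+4H^2m\le10\beta .$$
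Off $B$ we have $f(s)<(n(s)+1)/N$. Since $\sum_sf(s)\le1$, Cauchy–Schwarz gives
$$L\sum_{s\in D\setminus B}f(s)|e(s)|\le L\sqrt{10\beta/N}\le\varepsilon. \tag{4}$$

Run $\pi$ from $s_0$. Stop at the first time $T$ at which one of the following occurs:

- the run visits $B$;
- the run visits $D$ at a time at least $L$;
- $L$ steps have passed since the last visit to $D$, with no return.

From each visit to $D$ until the next return, or for $L$ steps if there is no return, the run has the law of a probe. Unrolling $v=Gv+e$ along these excursions gives
$$v(s_0)=\mathbb E\Big[\sum_{t<T}\gamma^tr_t+\gamma^Tv(s_T)\Big]+\mathbb E\sum_{t<T:\ s_t\in D}\gamma^te(s_t),$$
where $v$ is taken to be zero off $D$.

Every term of the last sum has $t<L$ and $s_t\notin B$. By (4), its expectation has absolute value at most $\varepsilon$.

Next, compare the bracket with $\sum_{t<T_B}\gamma^tr_t$. If $T=T_B$, they differ by at most $H\gamma^{T_B}$. Otherwise $L\le T<T_B$, and they differ by at most $2H\gamma^L\le\varepsilon$. Therefore
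$$|v(s_0)-Z|\le H\theta+2\varepsilon\qquad\text{for all }v\in F(c).$$

This yields $\overline V(c)\le V_B^\pi+2\varepsilon$ and $\overline V(c)-\underline V(c)\le2H\theta+4\varepsilon$. The second claim now follows from (1). ∎

**The good event.** For $s\in B$, the number of new probes in the round is binomial with mean $Jf(s)\ge8\Lambda(n(s)+1)$. By a Chernoff bound, $n(s)+1$ at least doubles for every $s\in B$, except with probability $me^{-\Lambda}\le\delta/(12j^2)$. This event and that of Lemma 1 hold in all rounds, except with probability $\sum_j\delta/(4j^2)\le\delta/2$.

Let $\sigma^*$ be a best plan of size at most $m$. By (2) and the choice of $b$, except with probability $\delta/2$, some candidate $c^*=(i,\sigma^*)$ has value at least $V^{\sigma^*}-\varepsilon$. Assume all these events from now on.

**Every unsuccessful round exposes a threat.** Fix any $\tau$ with $k_\tau\le k$. By Theorem 1, $V^{\pi^{c^*}}\ge\tau-2\varepsilon$. Call a round *unsuccessful* if every candidate has $\underline V<\tau-22\varepsilon$.

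In such a round, Lemma 2 shows that the chosen candidate $c$ satisfies
$$\overline V(c)\ge\overline V(c^*)\ge\tfrac43\big(\tau-\tfrac52\varepsilon\big)-\tfrac13(\tau-22\varepsilon)=\tau+4\varepsilon .$$
In particular, $\overline V(c)-\underline V(c)\ge26\varepsilon$. Lemma 3 now gives $V_B^\pi\ge\tau+2\varepsilon$ and $V_B^\pi\ge V^\pi+2\varepsilon$. Thus $B$ is a threat.

**Counting rounds.** Suppose rounds $1,\dots,j$ are unsuccessful, with under-sampled sets $B_1,\dots,B_j$. Let $N_j$ be the value of $N$ in round $j$.

For a given base index, each appearance of a pair in these sets doubles its count plus one. The pair can appear only while that quantity is at most $N_j$. So each pair appears at most $b(1+\log_2N_j)$ times in total.

Let $y$ attain the minimum in Definition 2. Then
$$j\le\sum_{l\le j}\ \sum_{x\in B_l}y(x)\le b\,w_{\tau,\varepsilon}\,(1+\log_2N_j).$$
Hence $j=\tilde O(b\,w_{\tau,\varepsilon})$. Once a round is not unsuccessful, Lemma 2 shows that all recommendations from that round onward have value at least $\tau-22\varepsilon$.

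We have $b=\tilde O(H/\varepsilon)$, $m=\tilde O(H^2k/\varepsilon)$, and $L,\Lambda=\tilde O(H)$. A round takes at most $2LJ=\tilde O(H^7m/\varepsilon^2)$ steps. The total is $\tilde O(H^{10}w_{\tau,\varepsilon}k/\varepsilon^4)$.

**Removing the guess.** For $\ell=1,2,\dots$, run a separate copy with $k=2^\ell$ and confidence parameter $\delta/(2\ell^2)$. Interleave the copies by ordering their trials, giving the $p$-th trial of copy $\ell$ the position $p\ell^2$. This slows copy $\ell$ by a factor of at most $2\ell^2$ in the number of trials. Recommend the policy with the largest $\underline V$ recorded by any copy.

All the good events hold together with probability at least $1-\delta$, and then every recorded lower bound is valid. For each $\tau$, the first copy with $2^\ell\ge k_\tau$ gives the stated bound. ∎

### Proof of Theorem 4

(i) Take a PAC learner attaining $n=n^*(M)$. On each relabeling, it both stops within $n$ steps and returns a policy of value above $\tau$ with probability at least $1/2$. The lower bound of Theorem 2 gives the first term.

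For the second term, run the learner on $M$ for at most $n$ steps. Let $\nu(x)$ be its number of plays of $x$. Let $\hat d=d^{\hat\pi}$ if it stops with output $\hat\pi$, and let $\hat d=0$ otherwise. Define
$$y(x)=2\,\mathbb E\nu(x)+\frac{4H}\varepsilon\,\mathbb E\hat d(x),\qquad\text{so that}\quad\sum_xy(x)\le2n+\frac{4H^2}\varepsilon .$$

Let $B$ be a threat. The optimal value of $M_B$ is at least $V^*+\varepsilon$. Couple the runs on $M$ and $M_B$ so that they agree until a pair in $B$ is played. With probability at least $1/2$, the first run stops within $n$ steps and the second returns an $(\varepsilon/2)$-optimal policy.

On this event, either $\nu(B)\ge1$ or the runs coincide. In the latter case,
$$V_B^{\hat\pi}\ge V^*+\varepsilon/2\ge V^{\hat\pi}+\varepsilon/2,$$
so (1) gives $\hat d(B)\ge\varepsilon/(2H)$. Thus $\sum_{x\in B}y(x)\ge1$ for every threat, and $w_{\tau,\varepsilon}\le2n+4H^2/\varepsilon$.

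(ii) By (i), $1+k_\tau=O(n\ln A)$ and $w_{\tau,\varepsilon}=O(nH^2/\varepsilon)$. Substitute these bounds into Theorem 3. ∎

### Proof of Theorem 5

From $s_0$, either action leads to the root of one of $n$ disjoint binary trees, chosen uniformly. Each tree is deterministic and has depth $h$, hence $n$ leaves. Each tree has one special leaf at which both actions pay $1/2$. All other rewards are zero, and all leaves lead to an absorbing sink.

The family consists of all choices of special leaves. Every member has optimal value $v^*=\gamma^{h+1}/2\ge1/(2e)$.

(i) We construct a PAC learner tailored to a member $M$. On each visit to a tree, it follows the labels already learned toward the special leaf and tries an action at the first state whose labels are unknown. The next state reveals both labels there, so $h$ visits solve the tree.

By a Chernoff bound and a union bound, $16nh$ episodes solve every tree with probability at least $3/4$. After these episodes, the learner fixes the resulting policy $\hat\pi$ and performs three tests.

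1. It runs $\hat\pi$ for $O(1/\varepsilon)$ episodes of $h+2$ steps. Each must have discounted return $v^*$.
2. It runs $O(nH/\varepsilon)$ episodes of $h+2$ uniformly random actions. Each must have discounted return at most $v^*$ and end in the sink.
3. It plays each action at the sink $O(H^2/\varepsilon)$ times. Each play must pay zero and stay there.

If all tests pass, it returns $\hat\pi$. Otherwise, it evaluates every policy by Monte Carlo and returns an $(\varepsilon/2)$-optimal one with probability at least $7/8$. On any relabeling of $M$, the tests pass whenever every tree was solved, and the learner then uses $O(nH^2/\varepsilon)$ steps.

It remains to check correctness on an arbitrary MDP. Choose the constants so that, if any of the following statements is false, the tests all pass with probability at most $1/8$.

- The policy $\hat\pi$ fails an episode of test 1 with probability at most $\varepsilon/4$.
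- Every policy violates the requirement of test 2 with probability at most $\varepsilon/(8H)$.
- Each action at the sink fails a play of test 3 with probability at most $\varepsilon/(8H^2)$.

For the second statement, we use that uniformly random actions imitate any given policy for $h+2$ steps with probability $1/(4n)$.

When all three statements hold, $V^{\hat\pi}\ge v^*-\varepsilon/4$ and the sink has optimal value at most $\varepsilon/8$. The optimal start-state value is then at most $v^*+\varepsilon/4$. So the learner is PAC.

(ii) Choose the special leaves independently and uniformly, and consider a learner using at most $n^2/64$ steps. Each tree falls into at least one of three cases.

- The learner acts at more than $n/8$ of its leaves. At most a $1/8$ fraction of the trees are of this kind.
- The special leaf is among the first $n/8$ distinct leaves tried. This has probability at most $1/8$.
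- Neither happens. The special leaf is then conditionally uniform on at least $7n/8$ leaves, and the output reaches it with probability at most $8/(7n)\le1/8$.

The expected value of the output is therefore at most $3v^*/8$. By Markov's inequality, it is at least $3v^*/4$ with probability at most $1/2$. Since $v^*/4\ge1/(8e)>1/22$, averaging over the family proves the claim. ∎
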